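\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{Counting Laplace transforms of probability measures with sines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy bounds of Gao, Li and Wellner for Laplace transforms of
probability measures are proved by two short explicit constructions.
Brackets come from rounding mixed Poisson probabilities, and a
separated set comes from perturbations of a gamma density whose
transforms are exactly orthogonal. The same constructions give the
small deviation rate of the associated Gaussian process.
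\end{abstract}

\section{Introduction}

The Laplace transform of a finite non-negative measure $\mu$ on
$[0,\infty)$ is
\[
f(t)=\int_0^\infty e^{-tx}\,\mu(dx),\qquad t\ge 0.
\]
Write $\cM_\infty$ for the set of these functions with $f(0)\le1$, and
$\cS_\infty$ for the subset with $f(0)=1$, which comes from probability
measures. By Bernstein's theorem, $\cM_\infty$ consists of the
completely monotone functions bounded by $1$; see \citet{Widder},
Chapter IV. In statistics $\cS_\infty$ appears as the model of
exponential mixtures for survival times, as in \citet{Jewell}, and its
entropy is relevant to rates of estimation in that model.

For a class $\cF$ of functions, let $N(\eps,\cF,\|\cdot\|)$ be the least
number of open balls of radius $\eps$ whose union contains $\cF$. An
$\eps$-bracket is a set $\{g:\underline f\le g\le\overline f\}$ with
$\|\overline f-\underline f\|\le\eps$, and
$N_{[\,]}(\eps,\cF,\|\cdot\|)$ is the least number of $\eps$-brackets
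whose union contains $\cF$. An $\eps$-bracket lies in the $\eps$-ball
about its midpoint, so $N\le N_{[\,]}$.

The purpose of this paper is to give an elementary proof of the main
theorem of \citet{GLW}. We state it with the explicit constants that
the proof provides.

\begin{theorem}\label{main}
Let $0<\eps<1/4$.

(i) Let $\nu$ be a probability measure on $[0,\infty)$ and
$1\le p\le\infty$. Suppose that $0<\alpha<\beta<\infty$ and
$\nu([\alpha,\beta])\ge1-(\eps/4)^p$, where $(\eps/4)^\infty=0$. Then
\begin{equation}\label{upper}
\log N_{[\,]}(\eps,\cM_\infty,\|\cdot\|_{L^p(\nu)})
\le 11\,\lceil\log_2(\beta/\alpha)\rceil\,|\log\eps|^2 .
\end{equation}
The right side is at most $32\log(\beta/\alpha)\,|\log\eps|^2$ when
$\beta\ge2\alpha$, and hence at most $64K|\log\eps|^3$ when
$[\alpha,\beta]=[\eps^K,\eps^{-K}]$ with $K>1$.

(ii) For the norm $\|\cdot\|_2$ of $L^2[0,1]$ with Lebesgue measure,
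\[
14^{-3}|\log\eps|^3\le\log N(\eps,\cM_\infty,\|\cdot\|_2)
\le\log N_{[\,]}(\eps,\cM_\infty,\|\cdot\|_2)\le128\,|\log\eps|^3 .
\]
The same bounds hold for $\cS_\infty$.
\end{theorem}

Gao, Li and Wellner print (i) with the factor $\log(\beta/\alpha)$, and
their proof takes $\beta/\alpha=2^m$ with $m\ge1$. Either some such
restriction or the rounding in (\ref{upper}) is needed. Indeed, for
$\nu=\delta_1$ the ratio $\beta/\alpha$ may be arbitrarily close to $1$,
while at least $1/\eps$ brackets are required.

The harder part of the theorem has been the lower bound in (ii).
\citet{GLW} convert it into a Gaussian small deviation problem, using
the duality of metric entropy and the theorem of \citet{KL}. They solve
that problem by estimating a perturbed Cauchy determinant.
\citet{AGKLS} later found a shorter route, valid for a whole family of
kernels. It starts from the eigenvalue asymptotics of \citet{Laptev},
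and it returns to the function class through the same link between
small deviations and entropy. Our proof of Theorem~\ref{main} uses none
of these results. We write down a separated set, and its verification
needs only Euler's integral and reflection formula for the gamma
function, and the orthogonality of sines.

The small deviation estimate, which is Theorem 1.2 of \citet{GLW}, is
thus no longer a step in the argument. It can be recovered directly
from the same constructions.

\begin{theorem}\label{small}
Let $Y(t)$, $t>0$, be a continuous centered Gaussian process with
$\EE\,Y(t)Y(s)=(1-e^{-t-s})/(t+s)$, and fix $0<\eps_0<1$. There are
constants $c,C>0$ such that for $0<\eps\le\eps_0$,
\[
c\,|\log\eps|^3\le-\log\PP\Big(\sup_{t>0}|Y(t)|<\eps\Big)
\le C\,|\log\eps|^3 .
\]
\end{theorem}

Section 2 constructs the brackets. Section 3 constructs the separated
set and completes the proof of Theorem~\ref{main}. Section 4 proves
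Theorem~\ref{small}; there the probability is bounded from below by a
direct probabilistic argument, of the kind asked for in \citet{GLW}.

\section{Upper Bound Estimate}

As in \citet{GLW}, we round Taylor coefficients on dyadic blocks. For
analytic functions such rounding is classical; see \citet{KT}. The
simplification is to expand about the right endpoint $b$ of each block
instead of the origin. This gives the familiar generating function of
the Poisson law:
\begin{equation}\label{poisson}
e^{-tx}=e^{-bx}e^{bx(1-t/b)}=\sum_{k=0}^\infty w_k(bx)\,(1-t/b)^k,
\qquad w_k(y)=\frac{e^{-y}y^k}{k!}.
\end{equation}
Integrating against $\mu$, we obtain for each $f\in\cM_\infty$ and
$b/2\le t\le b$
\[
f(t)=\sum_{k=0}^\infty c_k(1-t/b)^k,
\qquad\text{where } c_k\ge0,\quad\sum_{k=0}^\infty c_k\le1 .
\]

Let $n=\lceil\log_2(4/\eps)\rceil$, and define on $[b/2,b]$
\[
\underline f(t)=\sum_{k=0}^{n-1}\frac{\lfloor2^nc_k\rfloor}{2^n}\,(1-t/b)^k,
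\qquad \overline f(t)=\underline f(t)+\frac{3\eps}4 .
\]
Then $\underline f\le f\le\overline f$ on this block, because
$0\le1-t/b\le1/2$ gives
\[
0\le f(t)-\underline f(t)
\le2^{-n}\sum_{k<n}2^{-k}+2^{-n}\sum_{k\ge n}c_k
\le3\cdot2^{-n}\le\frac{3\eps}4 .
\]
As $f$ varies, at most $(2^n+1)^n\le2^{n(n+1)}$ polynomials
$\underline f$ occur.

Now put $J=\lceil\log_2(\beta/\alpha)\rceil$, and use this construction
on each of the $J$ blocks
$[\alpha,2\alpha],(2\alpha,4\alpha],\dots,(2^{J-1}\alpha,2^J\alpha]$.
Elsewhere take $\underline f=0$ and $\overline f=1$. The blocks cover
$[\alpha,\beta]$, so
$\|\overline f-\underline f\|_{L^p(\nu)}\le3\eps/4+\eps/4=\eps$. Hence
\[
\log N_{[\,]}(\eps,\cM_\infty,\|\cdot\|_{L^p(\nu)})\le J\,n(n+1)\log2 .
\]
Since $\log_2(1/\eps)>2$, we have $n\le\frac52\log_2(1/\eps)$ and
$n+1\le3\log_2(1/\eps)$, and (\ref{upper}) follows. The rest of (i)
follows from $J\le2\log_2(\beta/\alpha)$ for $\beta\ge2\alpha$. For the
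upper bound in (ii), take $[\alpha,\beta]=[\eps^4,1]$, which is allowed
because $\eps^4\le(\eps/4)^2$.

\section{Lower Bound Estimate}

We shall find $m^2$ orthogonal directions in which a member of
$\cS_\infty$ can be moved by $e^{-O(m)}$ without leaving the class.
Taking $e^m$ steps in each direction then gives $e^{m^3}$ functions.

Two known ideas suggest the directions. The powers $t^{-1/2\pm i\omega}$
give the spectral decomposition of the Laplace transform on
$L^2(0,\infty)$; see \citet{MP} and \citet{ES}. Perturbing a density by
a sine of $\log x$ goes back to the work of \citet{Stieltjes} on the
moment problem. We replace $t$ by $1+Rt$ in these powers. This makes
them transforms of finite complex measures, and for suitable
frequencies it also makes their imaginary parts orthogonal on $[0,1]$.

Let $\lambda(dx)=(\pi x)^{-1/2}e^{-x}\,dx$ be the gamma distribution of
shape $1/2$ on $(0,\infty)$. Its Laplace transform is $(1+s)^{-1/2}$.

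\begin{lemma}\label{sine}
For each $\omega>0$ there is a real continuous function $h_\omega$ on
$(0,\infty)$ with $|h_\omega|\le e^{\pi\omega/2}$ and
\[
\int_0^\infty e^{-sx}h_\omega(x)\,\lambda(dx)
=\frac{\sin(\omega\log(1+s))}{\sqrt{1+s}},\qquad s\ge0 .
\]
\end{lemma}

\begin{proof}
Put $z=\frac12-i\omega$. By Euler's integral,
\[
\int_0^\infty e^{-sx}\,\frac{\sqrt\pi\,x^{-i\omega}}{\Gamma(z)}\,\lambda(dx)
=\frac1{\Gamma(z)}\int_0^\infty e^{-(1+s)x}x^{z-1}\,dx=(1+s)^{-z}.
\]
Taking imaginary parts gives the identity, with
$h_\omega(x)=\operatorname{Im}\big(\sqrt\pi\,x^{-i\omega}/\Gamma(z)\big)$.
Since $\bar z=1-z$, the bound follows from the reflection formula:
\[
|\Gamma(z)|^2=\Gamma(z)\Gamma(1-z)=\frac{\pi}{\sin\pi z}
=\frac\pi{\cosh\pi\omega}\ge\pi e^{-\pi\omega}.\qedhere
\]
\end{proof}

Fix an integer $m\ge1$, let $R=e^{\pi m}-1$, and set
\[
g_k(t)=\frac{\sin\big(\frac km\log(1+Rt)\big)}{\sqrt{1+Rt}},
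\qquad1\le k\le m^2 .
\]
Lemma~\ref{sine}, with $\omega=k/m\le m$ and $s=Rt$, shows that
\begin{equation}\label{rep}
g_k(t)=\int_0^\infty e^{-tRx}h_{k/m}(x)\,\lambda(dx),
\qquad|h_{k/m}|\le e^{2m}.
\end{equation}
The substitution $u=m^{-1}\log(1+Rt)$ maps $[0,1]$ onto $[0,\pi]$ and
gives
\begin{equation}\label{orth}
\int_0^1g_j(t)g_k(t)\,dt=\frac mR\int_0^\pi\sin ju\,\sin ku\,du
=\frac{\pi m}{2R}\,\delta_{jk}.
\end{equation}
So the $g_k$ are orthogonal, and $\|g_k\|_2\ge R^{-1/2}\ge e^{-2m}$.

For $a=(a_k)\in[0,e^{-3m}]^{m^2}$, consider
\[
f_a(t)=\frac1{\sqrt{1+Rt}}+\sum_{k=1}^{m^2}a_kg_k(t)
=\int_0^\infty e^{-tRx}\Big(1+\sum_{k=1}^{m^2}a_kh_{k/m}(x)\Big)\lambda(dx).
\]
The expression in parentheses is positive, since
$|\sum_k a_kh_{k/m}|\le m^2e^{-m}<1$ by (\ref{rep}). Also $f_a(0)=1$.
Therefore $f_a\in\cS_\infty$.

Let each $a_k$ run through the integer multiples of $e^{-4m}$ in
$[0,e^{-3m}]$. This gives more than $e^{m^3}$ vectors $a$. If two of
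them, $a$ and $a'$, differ in the $k$th coordinate, then by
orthogonality
\[
\|f_a-f_{a'}\|_2\ge|a_k-a_k'|\,\|g_k\|_2\ge e^{-6m}.
\]
For $\eps\le e^{-7m}$ this exceeds $2\eps$, so no $\eps$-ball contains
two of the $f_a$, and
\[
\log N(\eps,\cS_\infty,\|\cdot\|_2)\ge m^3 .
\]
If $\eps\le e^{-7}$, choose
$m=\lfloor|\log\eps|/7\rfloor\ge|\log\eps|/14$. If $e^{-7}<\eps<1/4$,
the two functions $1$ and $e^{-2t}$ suffice: they are at distance at
least $1/2$, and $\log2>(|\log\eps|/14)^3$. As
$\cS_\infty\subset\cM_\infty$, Theorem~\ref{main} is proved.\qed

\section{Small Deviation Estimate}

We now prove Theorem~\ref{small}. The probability
$Q(\eps)=\PP(\sup_{t>0}|Y(t)|<\eps)$ is non-decreasing in $\eps$ and
$Q(1)<1$, so it is enough to treat small $\eps$. With $B$ a standard
Brownian motion, we may take
\[
Y(t)=\int_0^1e^{-ts}\,dB(s)=e^{-t}B(1)+t\int_0^1e^{-ts}B(s)\,ds .
\]
This process has the required covariance, and its paths are bounded and
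continuous. Below, $Z$ is a standard normal variable.

To bound $Q(\eps)$ from above, keep the notation of Section 3 and let
\[
\eta_k=\int_0^\infty Y(Rx)\,h_{k/m}(x)\,\lambda(dx),\qquad1\le k\le m^2 .
\]
These variables are centered and jointly Gaussian. By (\ref{rep}) and
Fubini's theorem, $|\eta_k|\le e^{2m}\sup_{t>0}|Y(t)|$ and
$\EE\,\eta_j\eta_k=\int_0^1g_jg_k\,dt$. By (\ref{orth}) they are therefore
independent, with standard deviations at least $e^{-2m}$. Since
$\PP(|Z|\le u)\le u$, the choice $m=\lfloor|\log\eps|/5\rfloor$ gives
\[
Q(\eps)\le\prod_{k=1}^{m^2}\PP(|\eta_k|\le e^{2m}\eps)
\le(e^{4m}\eps)^{m^2}\le e^{-m^3}.
\]

To bound $Q(\eps)$ from below, we use the inequality of \citet{Khatri}
and \citet{Sidak}: for a centered Gaussian vector $(X_i)$ and numbers
$u_i>0$,
\begin{equation}\label{sidak}
\PP(|X_i|\le u_i\text{ for all }i)\ge\prod_i\PP(|X_i|\le u_i).
\end{equation}
It extends to countable families by taking limits. Applying it to the
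terms of a series is a standard technique, surveyed in \citet{LS}, and
(\ref{poisson}) supplies a suitable series. For integers $j,k\ge0$ let
\[
\xi_{jk}=\int_{2^{-j-1}}^{2^{-j}}(1-2^js)^k\,dB(s),
\qquad\text{so that}\quad\EE\,\xi_{jk}^2\le2^{-(j+k)}.
\]
Expand $s\mapsto e^{-ts}$ by (\ref{poisson}) on each block
$(2^{-j-1},2^{-j}]$. For fixed $t$ this gives
$Y(t)=\sum_{j,k}w_k(2^{-j}t)\,\xi_{jk}$, and by the variance bound the
series converges absolutely both in $L^2$ and almost surely. Using
$0\le w_k\le1$ at rational $t$, and then continuity, we get
\[
\sup_{t>0}|Y(t)|\le\sum_{j,k\ge0}|\xi_{jk}|\qquad\text{almost surely.}
\]
Put $\delta=\eps/40$. Since
$\sum_{j,k}2^{-(j+k)/4}=(1-2^{-1/4})^{-2}<40$, the right side is less
than $\eps$ whenever $|\xi_{jk}|\le\delta2^{-(j+k)/4}$ for all $j,k$.
Apply (\ref{sidak}) and collect the $r+1$ pairs with $j+k=r$ to obtain
\[
-\log Q(\eps)\le\sum_{r=0}^\infty(r+1)\,\phi(\delta2^{r/4}),
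\qquad\phi(u)=-\log\PP(|Z|\le u).
\]
The function $\phi$ is decreasing, with $\phi(u)\le\log(3/u)$ for
$u\le1$ and $\phi(u)=O(e^{-u^2/2})$ for $u\ge1$. Splitting the sum at
$q=\lceil4\log_2(1/\delta)\rceil$, we conclude that
\[
-\log Q(\eps)\le q^2\log\frac3\delta
+\sum_{l=0}^\infty(q+l+1)\,\phi(2^{l/4})=O(|\log\eps|^3).
\]
This proves Theorem~\ref{small}.\qed

\end{document}
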